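# DUAL ATTAINMENT IN FENCHEL'S DUALITY THEOREM FOR SADDLE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

McLinden's extension of Fenchel's theorem to saddle functions relates the lower and upper values of two minimax problems by inequalities. It produces a dual solution only when there is also a primal one. Both limitations are removed here, in arbitrary Banach spaces, under a condition on the primal problem called secure consistency. Under this condition every closed version of the dual objective has a saddle point, and the values of these saddle points fill exactly the interval between the lower and upper primal values. Under the weaker condition of strong consistency, all possible dual optimal values and dual solutions are determined. Examples show that strong consistency is not enough for attainment, and that the closure cannot be omitted.

## 1. Introduction

Fenchel's duality theorem [2], in the forms given by Rockafellar [7] and by Attouch and Brezis [1], says that under a constraint qualification

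$$\inf_y\{f(y)-g(Ay)\}=\max_w\{g^*(w)-f^*(A^*w)\}.$$

The maximum is attained whether or not the infimum is. In 1974 McLinden [6] carried this duality over to the finite-dimensional minimax problems

$$\text{(I)}\qquad \operatorname*{maximin}_{x\in X,\ y\in Y}\ \{K(x,y)-L(A_1x,A_2y)\},$$

$$\text{(II)}\qquad \operatorname*{minimax}_{z\in Z,\ w\in W}\ \{L^*(z,w)-K^*(A_1^*z,A_2^*w)\}.$$

Here $K$ and $-L$ are closed proper concave-convex functions, $A_1$ and $A_2$ are linear, and the feasible sets are those imposed by the effective domains. He proved that if (I) is strongly consistent, then

$$\sup\inf\text{(I)}\le\sup\inf\text{(II)}\le\inf\sup\text{(II)}\le\inf\sup\text{(I)},$$

and that (II) then has an optimal solution whenever (I) has one. Each result of [6] that produces a dual solution either assumes or implies the existence of a primal solution. The attainment assertion of Fenchel's theorem thus has no counterpart there. The purpose of this paper is to supply one, and to determine exactly where between the primal values a dual optimal value can lie.

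There are two obstacles. The first is that the objective in (II) depends on which members $K^*$, $L^*$ of the conjugate equivalence classes are used, and it need not be closed. All its versions lie between two explicit functions $J_-\le J_+$, formed from the lower and upper conjugates. We call any convex-concave function between these two a *dual objective*. Closing a dual objective in one argument and then in the other always gives a closed dual objective.

The second obstacle is that strong consistency does not imply dual attainment, even when $K$ is smooth on $R\times R$. The hypothesis we use is expressed through the functions

$$p(a)=\sup_x\inf_y\{K(x,y)-L(A_1x+a,A_2y)\},$$

$$q(b)=\inf_y\sup_x\{K(x,y)-L(A_1x,A_2y+b)\},$$

in which $x$ and $y$ range over the feasible points of the translated problems. Roughly, strong consistency asks that each player still have a feasible strategy after a small translation of that player's own constraint. *Secure consistency*, defined in §2, asks for a feasible strategy whose worst-case loss is finite. When the maximizing player is absent, it reduces to the Attouch–Brezis condition together with finiteness of the infimum.

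Our main result, Theorem 3, holds in arbitrary Banach spaces. *If (I) is securely consistent, then*

$$\sup\inf\text{(I)}=\min_z\sup_w J_-(z,w),\qquad \inf\sup\text{(I)}=\max_w\inf_z J_+(z,w).$$

*Moreover, every closed dual objective has a saddle point, and the resulting optimal values are exactly the numbers from $\sup\inf$ (I) to $\inf\sup$ (I). If these two numbers agree, a single pair $(z,w)$ is a saddle point of all closed dual objectives.* No primal solution, compactness or reflexivity is assumed. The theorem applies, for instance, to every strongly consistent problem with $X$ and $Y$ bounded.

For problems that are only strongly consistent we obtain necessary and sufficient conditions (Theorems 1 and 2). *A real number is the optimal value of some dual objective if and only if it is at least $(\operatorname{cl}p)(0)$ and at most $(\operatorname{cl}q)(0)$. A pair $(z,w)$ is a saddle point of some dual objective, with finite value $\alpha$, if and only if*

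$$p(a)+\langle a,z\rangle\le\alpha\le q(b)+\langle b,w\rangle\qquad\text{for all }a,b.$$

There is also a converse to the main result (Theorem 4). *If $L$ is defined on a finite-dimensional space, and (I) is strongly consistent with finite lower and upper values, then secure consistency holds exactly when the solutions of the closed dual objectives form a nonempty set that is bounded modulo trivial directions.*

The closest earlier work is McLinden's. Besides [6], it includes the calculus of saddle functions in [5] and the perturbational duality theory for minimax problems in his thesis [4]. Partial conjugation of saddle functions, and the principle of finding saddle points as subgradients of a value function, are due to Rockafellar [8], [9, §§33–37], [10]. Our stability criterion is modelled on his criterion for convex problems [7]. Lemma 3 below is a saddle-function form of the bivariate Attouch–Brezis theorem of Simons and Zălinescu [14] (see also [13]), and we claim no novelty for it. Recent papers remove qualifications for convex problems by facial reduction [12], and relax them for piecewise polyhedral monotone mappings, including saddle subdifferentials [3]. They concern a different question from the solvability of (II) when (I) has no solution.

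Notation and three lemmas are in §2, and dual objectives are introduced in §3. We then treat optimal values (§4), optimal solutions and stability (§5), and dual attainment (§6). Examples are in §7.

## 2. Preliminaries

Let $E_1,E_2,F_1,F_2$ be real Banach spaces, and let $A_i:E_i\to F_i$ be bounded linear maps. We use $\sup\emptyset=-\infty$, $\inf\emptyset=+\infty$ and $\operatorname{cone}C=\bigcup_{\lambda>0}\lambda C$. An extended-real-valued function is convex if its epigraph is convex.

A function is *closed convex* if it is the supremum of a family, possibly empty, of continuous affine functions. On a dual space these affine functions are required to be weak\* continuous. *Closed concave* functions are defined by infima in the same way. The constants $\pm\infty$ are of both kinds.

For a saddle function $S$, let $\underline S$ be its greatest closed convex minorant in the convex argument, and $\overline S$ its least closed concave majorant in the concave argument. We call $S$ *closed* if $\underline{(\overline S)}=\underline S$ and $\overline{(\underline S)}=\overline S$. The definition gives the following rule.

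(C) *If $S$ is closed, the infimum over the convex argument of $S$ plus a continuous linear function is unchanged when $S$ is replaced by $\underline S$ or $\overline S$. The same is true of suprema over the concave argument.*

Throughout, $K$ is a closed concave-convex function on $E_1\times E_2$. It is assumed proper, meaning that the convex sets

$$C_K=\{x\mid \underline K(x,\cdot)\not\equiv-\infty\},\qquad D_K=\{y\mid\overline K(\cdot,y)\not\equiv+\infty\}$$

are nonempty. Then $K$ is finite on $\operatorname{dom}K=C_K\times D_K$. The same assumptions are made on $-L$, a function on $F_1\times F_2$ with domain $C_L\times D_L$. In finite dimensions these are the definitions used in [6] and [9]. We always assume that

$$X=C_K\cap A_1^{-1}C_L\qquad\text{and}\qquad Y=D_K\cap A_2^{-1}D_L$$

are nonempty.

It is convenient to group the variables as $\xi=(x,u)\in E_1\times F_1$ and $\eta=(y,v)\in E_2\times F_2$. Put

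$$P=C_K\times C_L,\qquad Q=D_K\times D_L,\qquad B_1\xi=u-A_1x,\qquad B_2\eta=v-A_2y.$$

On $P\times Q$ define the finite concave-convex function $T(\xi,\eta)=K(x,y)-L(u,v)$. For $\xi\in P$ and $\eta\in Q$ let

$$r(\xi)=\inf\{T(\xi,\eta')\mid\eta'\in Q,\ B_2\eta'=0\},$$

$$s(\eta)=\sup\{T(\xi',\eta)\mid\xi'\in P,\ B_1\xi'=0\}.$$

The functions of the introduction are

$$p(a)=\sup\{r(\xi)\mid\xi\in P,\ B_1\xi=a\},\qquad q(b)=\inf\{s(\eta)\mid\eta\in Q,\ B_2\eta=b\}.$$

Thus $p$ is concave on $F_1$, $q$ is convex on $F_2$, and

$$p(0)=\sup\inf\text{(I)}\le\inf\sup\text{(I)}=q(0).$$

If these two numbers are equal and finite, their common value is the *optimal value* of (I).

Write $\operatorname{dom}p=\{p>-\infty\}$ and $\operatorname{dom}q=\{q<+\infty\}$. Let $N_1$ and $N_2$ be the closed linear spans of $B_1P=C_L-A_1C_K$ and $B_2Q=D_L-A_2D_K$. Problem (I) is *strongly consistent* if

$$\operatorname{cone}B_1P=N_1\quad\text{and}\quad\operatorname{cone}B_2Q=N_2.$$

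In finite dimensions this says that $0\in\operatorname{ri}B_1P$ and $0\in\operatorname{ri}B_2Q$, which is McLinden's condition. Problem (I) is *securely consistent* if

$$\operatorname{cone}(\operatorname{dom}p)=N_1\quad\text{and}\quad\operatorname{cone}(\operatorname{dom}q)=N_2.$$

Since $\operatorname{dom}p\subset B_1P$ and $\operatorname{dom}q\subset B_2Q$, secure consistency implies strong consistency. It also puts $0$ in both domains, so that $p(0)$ and $q(0)$ are finite.

Changing the signs of $K$ and $L$ and exchanging their arguments exchanges the two players. The words "by symmetry" refer to this operation.

**LEMMA 1.** *Let $G$ and $F$ be Banach spaces, and let $N$ be a closed subspace of $F$.*

(a) *Let $f$ be proper, convex and lower semicontinuous on $G$, and let $B:G\to F$ be a bounded linear map with $\operatorname{cone}B(\operatorname{dom}f)=N$. Then $m(b)=\inf\{f(e)\mid Be=b\}$ is bounded above on a neighborhood of $0$ in $N$.*

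(b) *Let $m:F\to[-\infty,+\infty]$ be any convex function that is $+\infty$ outside $N$ and bounded above on a neighborhood of $0$ in $N$. Then there is $w\in F^*$ with $m(b)+\langle b,w\rangle\ge m(0)$ for all $b$.*

*Proof.* Part (a) is [11, Lemma 1], restated in [13, Lemma 1]. In (b), take $w=0$ if $m(0)=-\infty$. Otherwise $m|_N$ is finite and continuous at $0$, so it has a subgradient there. Extend the negative of this subgradient to $F$. ∎

For $\tau\in(E_2\times F_2)^*$ and $\sigma\in(E_1\times F_1)^*$, define

$$k(\xi,\tau)=\inf_{\eta\in Q}\{T(\xi,\eta)+\langle\eta,\tau\rangle\}\quad(\xi\in P),$$

$$h(\sigma,\eta)=\sup_{\xi\in P}\{T(\xi,\eta)+\langle\xi,\sigma\rangle\}\quad(\eta\in Q).$$

Set $k=-\infty$ for $\xi\notin P$, and $h=+\infty$ for $\eta\notin Q$.

**LEMMA 2.** *The function $k$ is jointly concave, norm upper semicontinuous and never $+\infty$, and $k(\xi,\cdot)\not\equiv-\infty$ for $\xi\in P$. The function $h$ is jointly convex, norm lower semicontinuous and never $-\infty$, and $h(\cdot,\eta)\not\equiv+\infty$ for $\eta\in Q$. Furthermore,*

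$$k(\xi,\tau)=\inf_{\eta,\sigma}\{h(\sigma,\eta)-\langle\xi,\sigma\rangle+\langle\eta,\tau\rangle\}.\tag{1}$$

*Proof.* Let

$$\kappa(x,y^*)=\inf_{y\in E_2}\{K(x,y)+\langle y,y^*\rangle\},\qquad \chi(x^*,y)=\sup_{x\in E_1}\{K(x,y)+\langle x,x^*\rangle\}.$$

By (C), we may replace $K$ by $\overline K$ in $\kappa$. Hence $\kappa$ is an infimum of continuous affine functions of $(x,y^*)$, and this family is nonempty because $D_K\ne\emptyset$. Since $K\le\overline K$, and $\overline K(\cdot,y)\equiv+\infty$ for $y\notin D_K$, the infimum defining $\kappa$ may be restricted to $D_K$. Also, $\kappa(x,\cdot)\not\equiv-\infty$ exactly when $K(x,\cdot)$ has a continuous affine minorant, that is, when $x\in C_K$. The symmetric statements hold for $\chi$.

Next, $\overline K(x,y)=\inf_{x^*}\{\chi(x^*,y)-\langle x,x^*\rangle\}$. Therefore

$$\kappa(x,y^*)=\inf_{y,x^*}\{\chi(x^*,y)-\langle x,x^*\rangle+\langle y,y^*\rangle\}.$$

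Now $k$ is the sum of $\kappa$ and the corresponding function for $-L$, in separate variables. The function $h$ splits in the same way. All the assertions follow by addition. ∎

**LEMMA 3.** *If (I) is strongly consistent, then for all $\xi\in P$ and $\eta\in Q$,*

$$r(\xi)=\max_{w\in F_2^*}k(\xi,B_2^*w),\qquad s(\eta)=\min_{z\in F_1^*}h(B_1^*z,\eta).$$

*Proof.* Fix $\xi\in P$. Clearly $k(\xi,B_2^*w)\le r(\xi)$ for every $w$.

By Lemma 2, the function $f(\eta,\sigma)=h(\sigma,\eta)-\langle\xi,\sigma\rangle$ is proper, convex and lower semicontinuous on a Banach space. The map $(\eta,\sigma)\mapsto B_2\eta$ carries its domain onto $B_2Q$. Thus both parts of Lemma 1 apply to

$$m(b)=\inf\{f(\eta,\sigma)\mid B_2\eta=b\}.$$

For the resulting $w$, formula (1) gives

$$k(\xi,B_2^*w)=\inf_b\{m(b)+\langle b,w\rangle\}\ge m(0).$$

Finally $m(0)\ge r(\xi)$, because $f(\eta,\sigma)\ge T(\xi,\eta)$ for $\eta\in Q$. The second formula follows by symmetry. ∎

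The functions $k$ and $h$ depend only on the closures of $K$ and $L$. Under strong consistency the same is therefore true of $p$ and $q$.

## 3. Dual objectives

For $(z,w)\in F_1^*\times F_2^*$, let $J_-(z,w)$ and $J_+(z,w)$ be the lower and upper values on $P\times Q$ of

$$T(\xi,\eta)+\langle B_1\xi,z\rangle+\langle B_2\eta,w\rangle.$$

Then $J_-\le J_+$, and

$$\begin{aligned}J_-(z,w)&=\sup_{\xi\in P}\{k(\xi,B_2^*w)+\langle B_1\xi,z\rangle\},\\ J_+(z,w)&=\inf_{\eta\in Q}\{h(B_1^*z,\eta)+\langle B_2\eta,w\rangle\}.\end{aligned}\tag{2}$$

By (2) and Lemma 2, $J_-$ is closed convex in $z$ and concave in $w$. Likewise $J_+$ is convex in $z$ and closed concave in $w$.

A *dual objective* is a convex-concave function $J$ on $F_1^*\times F_2^*$ with $J_-\le J\le J_+$. It has *optimal value* $\alpha\in R$ if $\sup_w\inf_zJ=\inf_z\sup_wJ=\alpha$. A pair $(z,w)$ is an *optimal solution* of $J$, with value $\alpha\in R$, if

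$$J(z,\cdot)\le\alpha\le J(\cdot,w).$$

To relate this to (II), recall that the lower and upper conjugates of $K$ are

$$\underline{K^*}(x^*,y^*)=\sup_y\inf_x\{\langle x,x^*\rangle+\langle y,y^*\rangle-K(x,y)\}$$

and the function $\overline{K^*}$ obtained with $\inf_x\sup_y$. Those of $L$ are formed with $\sup_u\inf_v$ and $\inf_v\sup_u$. Write $A^*=A_1^*\times A_2^*$. Separating the variables in (2) gives

$$J_-=\underline{L^*}-\overline{K^*}A^*,\qquad J_+=\overline{L^*}-\underline{K^*}A^*,$$

where $\infty-\infty$ means $-\infty$ in the first formula and $+\infty$ in the second. The feasible sets of (II) are

$$Z=\{z\mid J_+(z,\cdot)\not\equiv+\infty\},\qquad W=\{w\mid J_-(\cdot,w)\not\equiv-\infty\}.$$

In [6, §2], problem (II) is represented by the function equal to $L^*-K^*A^*$ on $Z\times W$, to $-\infty$ when $w\notin W$, and to $+\infty$ otherwise. The formulas above show that this function is a dual objective, whichever saddle functions $K^*$ and $L^*$ are chosen between the lower and upper conjugates.

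The next lemma produces closed dual objectives. Its proof is Rockafellar's partial conjugation argument, applied to bounds that need not themselves be saddle functions.

**LEMMA 4.** *Let $S_-\le S_+$ be functions on $F_1^*\times F_2^*$, with $S_-$ closed convex in $z$ and $S_+$ closed concave in $w$. Let $J(z,\cdot)$ be the least closed concave majorant of $S_-(z,\cdot)$. Then $J$ is a closed convex-concave function, and $S_-\le J\le S_+$.*

*Proof.* The inequalities are immediate. The function

$$f(z,b)=\sup_{w'}\{S_-(z,w')-\langle b,w'\rangle\},\qquad b\in F_2,$$

is a supremum of affine functions of $(z,b)$, and $J(z,w)=\inf_b\{f(z,b)+\langle b,w\rangle\}$. Hence $J$ is convex in $z$.

By construction $\overline J=J$, which gives one of the two identities defining closedness. Since $S_-$ is closed convex in $z$, we have $S_-\le\underline J\le J$. Taking closed concave majorants in $w$ gives the other identity, $\overline{(\underline J)}=J$. ∎

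**COROLLARY.** *If $J$ is a dual objective, then $\overline{(\underline J)}$ and $\underline{(\overline J)}$ are closed dual objectives. In particular, $\overline{J_-}$ and $\underline{J_+}$ are closed dual objectives.*

*Proof.* We have $J_-\le\underline J\le J_+$. Apply the lemma to $S_-=\underline J$ and $S_+=J_+$, and use symmetry. ∎

## 4. Duality for optimal values

Define

$$\varphi(z)=\sup_a\{p(a)+\langle a,z\rangle\},\qquad\psi(w)=\inf_b\{q(b)+\langle b,w\rangle\}.$$

Let $\operatorname{cl}p$ be the least closed concave majorant of $p$, and $\operatorname{cl}q$ the greatest closed convex minorant of $q$. Then

$$\inf\varphi=(\operatorname{cl}p)(0)\ge p(0),\qquad\sup\psi=(\operatorname{cl}q)(0)\le q(0).$$

The following theorem contains McLinden's inequalities and identifies the exact range of the dual optimal values.

**THEOREM 1.** *Assume that (I) is strongly consistent. Then*

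$$\sup_wJ_-(z,w)=\varphi(z),\qquad\inf_zJ_+(z,w)=\psi(w).\tag{3}$$

*Every dual objective $J$ satisfies*

$$p(0)\le\sup_w\inf_zJ\le(\operatorname{cl}q)(0),\qquad(\operatorname{cl}p)(0)\le\inf_z\sup_wJ\le q(0).\tag{4}$$

*A real number $\alpha$ is the optimal value of a dual objective if and only if*

$$(\operatorname{cl}p)(0)\le\alpha\le(\operatorname{cl}q)(0),$$

*and in that case the dual objective can be taken closed.*

*Proof.* By (2) and Lemma 3,

$$\sup_wJ_-(z,w)=\sup_{\xi\in P}\{r(\xi)+\langle B_1\xi,z\rangle\}=\varphi(z).$$

It follows that $\inf_z\sup_wJ\ge\inf\varphi$.

If $\xi\in P$ and $B_1\xi=0$, then $J(z,w)\ge k(\xi,B_2^*w)$ for all $z$. By Lemma 3, $\sup_w\inf_zJ\ge r(\xi)$, and so $\sup_w\inf_zJ\ge p(0)$. The rest of (3) and (4) follows by symmetry. The necessity of the condition on $\alpha$ is contained in (4).

Now let $\alpha$ be any real number, and put

$$S_-(z,w)=\max\{J_-(z,w),\ \min\{\psi(w),\alpha\}\},$$

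$$S_+(z,w)=\min\{J_+(z,w),\ \max\{\varphi(z),\alpha\}\}.$$

Then $S_-$ is closed convex in $z$ and $S_+$ is closed concave in $w$. The inequality $S_-\le S_+$ follows from

$$J_-\le J_+,\qquad J_-\le\varphi,\qquad\psi\le J_+,\qquad\min\{\psi,\alpha\}\le\max\{\varphi,\alpha\},$$

where the middle two come from (3). Lemma 4 therefore gives a closed dual objective $J_\alpha$ with

$$\sup_wJ_\alpha(z,w)\le\max\{\varphi(z),\alpha\},\qquad\inf_zJ_\alpha(z,w)\ge\min\{\psi(w),\alpha\}.\tag{5}$$

If $\inf\varphi\le\alpha\le\sup\psi$, then (5) yields

$$\inf_z\sup_wJ_\alpha\le\alpha\le\sup_w\inf_zJ_\alpha.$$

Hence $J_\alpha$ has optimal value $\alpha$. ∎

## 5. Optimal solutions and stability

The closed dual objectives $J_\alpha$ just constructed account for all dual solutions.

**THEOREM 2.** *Assume that (I) is strongly consistent. For $\alpha\in R$ and $(z,w)\in F_1^*\times F_2^*$, the following are equivalent:*

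(i) *$(z,w)$ is an optimal solution, with value $\alpha$, of some dual objective;*

(ii) *$p(a)+\langle a,z\rangle\le\alpha\le q(b)+\langle b,w\rangle$ for all $a\in F_1$ and $b\in F_2$;*

(iii) *$(z,w)$ is an optimal solution, with value $\alpha$, of $J_\alpha$.*

*Proof.* Condition (ii) says that $\varphi(z)\le\alpha\le\psi(w)$. If (i) holds, then $J_-(z,\cdot)\le\alpha\le J_+(\cdot,w)$, and (3) gives (ii). By (5), (ii) implies (iii). Clearly (iii) implies (i). ∎

In [6], stability is a property of a primal solution. Following [7], we attach it to the problem instead. When (I) has optimal value $\alpha$, call it *stable* if there is $c\ge0$ such that

$$p(a)\le\alpha+c\|a\|\quad\text{and}\quad q(b)\ge\alpha-c\|b\|\qquad\text{for all }a,b.$$

**COROLLARY 1.** *Assume that (I) is strongly consistent and has optimal value $\alpha$. Then every dual objective has optimal value $\alpha$. The pairs that are optimal for at least one dual objective are exactly those with*

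$$-(z,w)\in\partial p(0)\times\partial q(0),$$

*where $\partial p$ denotes the set of supergradients. Such pairs exist if and only if (I) is stable.*

*Proof.* The first two assertions follow from (4) and Theorem 2. Condition (ii) implies stability, with $c=\max\{\|z\|,\|w\|\}$.

Conversely, suppose (I) is stable. The convex function $m(b)=\inf_{b'}\{q(b')+c\|b-b'\|\}$ satisfies $m\le q$ and $|m(b)-\alpha|\le c\|b\|$. Lemma 1(b), with $N=F_2$, gives $w$ as in (ii). By symmetry there is also a suitable $z$. ∎

The situation treated in [6], where a primal solution is available, is a special case.

**COROLLARY 2.** *If (I) is strongly consistent and has a saddle point, then it is stable, and some pair $(z,w)$ is optimal for every dual objective.*

*Proof.* Let $(x,y)$ be a saddle point with value $\alpha$, and put $\xi=(x,A_1x)$ and $\eta=(y,A_2y)$. Then $r(\xi)=s(\eta)=\alpha$. Lemma 3 gives $z$ and $w$ with $k(\xi,B_2^*w)=h(B_1^*z,\eta)=\alpha$. By (2), $J_+(z,\cdot)\le\alpha\le J_-(\cdot,w)$. Stability follows from Corollary 1. ∎

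## 6. Dual attainment

We come to the main result.

**THEOREM 3.** *Assume that (I) is securely consistent. Then its lower and upper values are finite, and the following hold.*

(a) *With the indicated extrema attained,*

$$\sup\inf\mathrm{(I)}=\min_z\sup_wJ_-(z,w),\qquad\inf\sup\mathrm{(I)}=\max_w\inf_zJ_+(z,w).$$

(b) *Every closed dual objective has an optimal solution.*

(c) *The optimal values of the closed dual objectives form exactly the interval $[\sup\inf\mathrm{(I)},\ \inf\sup\mathrm{(I)}]$. Its left endpoint is the value of $\overline{J_-}$, and its right endpoint is the value of $\underline{J_+}$.*

(d) *If (I) has an optimal value, there is one pair $(z,w)$ that is optimal for every closed dual objective.*

Secure consistency is a condition on one direction at a time. The first step is to make it uniform.

**LEMMA 5.** *If (I) is securely consistent, then $q$ is bounded above on a neighborhood of $0$ in $N_2$, and $p$ is bounded below on a neighborhood of $0$ in $N_1$.*

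*Proof.* By Lemma 3,

$$q(b)=\inf\{h(B_1^*z,\eta)\mid z\in F_1^*,\ B_2\eta=b\}.\tag{6}$$

The function $(\eta,z)\mapsto h(B_1^*z,\eta)$ is convex, lower semicontinuous and never $-\infty$. By (6), the image of its domain under $(\eta,z)\mapsto B_2\eta$ is $\operatorname{dom}q$. This set is nonempty and generates the cone $N_2$, so Lemma 1(a) applies. The assertion about $p$ follows by symmetry. ∎

*Proof of Theorem 3.* Finiteness was noted in §2.

(a) The function $q$ is $+\infty$ outside $N_2$. Lemmas 5 and 1(b) therefore give $w$ with $\psi(w)\ge q(0)$. Since $\psi\le q(0)$ everywhere, $\max\psi=q(0)$. By symmetry $\min\varphi=p(0)$. Now use (3).

(b) Let $J$ be a closed dual objective, and define

$$f(z,b)=\sup_w\{J(z,w)-\langle b,w\rangle\},\qquad g(b)=\inf_zf(z,b).$$

By (C), we may replace $J$ by $\underline J$ in $f$. Thus $f$ is a supremum of affine functions, and $g$ is convex. By (4), the number $\alpha=g(0)=\inf_z\sup_wJ$ is finite. We verify that $g$ satisfies the hypotheses of Lemma 1(b) with $N=N_2$.

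First, $g\le q$. Indeed, if $B_2\eta=b$, then by (2)

$$J(z,w)\le J_+(z,w)\le h(B_1^*z,\eta)+\langle b,w\rangle\qquad\text{for all }z,w.$$

Hence $f(z,b)\le h(B_1^*z,\eta)$, and (6) gives $g(b)\le q(b)$. By Lemma 5, $g$ is bounded above near $0$ in $N_2$.

Second, $g=+\infty$ outside $N_2$. Since $p(0)>-\infty$, Lemma 3 gives $\xi\in P$ with $B_1\xi=0$, and $w_0\in F_2^*$, such that $c=k(\xi,B_2^*w_0)$ is finite. If $w'$ annihilates $N_2$, it annihilates $B_2Q$, so $k(\xi,B_2^*(w_0+w'))=c$. By (2), $J(z,w_0+w')\ge c$ for all $z$. Therefore

$$f(z,b)\ge c-\langle b,w_0\rangle+\sup_{w'\in N_2^\perp}\{-\langle b,w'\rangle\}.$$

The right side is $+\infty$ when $b\notin N_2$.

Lemma 1(b) now gives $\hat w$ such that $f(z,b)+\langle b,\hat w\rangle\ge\alpha$ for all $z$ and $b$. The infimum of the left side over $b$ is $\overline J(z,\hat w)$. Since $J$ is closed, (C) yields

$$\inf_zJ(z,\hat w)=\inf_z\overline J(z,\hat w)\ge\alpha.$$

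In particular $\sup_w\inf_zJ=\alpha$. The symmetric argument gives $\hat z$ with

$$\sup_wJ(\hat z,w)\le\sup_w\inf_zJ=\alpha.$$

So $(\hat z,\hat w)$ is an optimal solution of $J$.

(c) The proof of (a) shows that $(\operatorname{cl}p)(0)=p(0)$ and $(\operatorname{cl}q)(0)=q(0)$. Theorem 1 then gives the interval. The closed dual objective $\overline{J_-}$ has the same supremum over $w$ as $J_-$, so by (a) and (b) its optimal value is $p(0)$. By symmetry, that of $\underline{J_+}$ is $q(0)$.

(d) Let $p(0)=q(0)=\alpha$. Take $\hat z$ from an optimal solution of $\underline{J_+}$, and $\hat w$ from an optimal solution of $\overline{J_-}$. If $J$ is any closed dual objective, then (C) and (c) give

$$\sup_wJ(\hat z,w)=\sup_w\underline J(\hat z,w)\le\sup_w\underline{J_+}(\hat z,w)=\alpha,$$

$$\inf_zJ(z,\hat w)=\inf_z\overline J(z,\hat w)\ge\inf_z\overline{J_-}(z,\hat w)=\alpha.$$

Thus $(\hat z,\hat w)$ is optimal for $J$. ∎

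If $E_1=F_1=\{0\}$, write $K(0,y)=f(y)$ and $L(0,v)=g(v)$. The second formula in (a) then becomes the Attouch–Brezis form of Fenchel's theorem, for problems with finite infimum.

Part (b) applies to (II) as it stands whenever its objective is already closed. This happens, for example, if $Z$ and $W$ are nonempty and weak\* closed, and $L^*-K^*A^*$ is weak\* lower semicontinuous in $z$ and weak\* upper semicontinuous in $w$ on $Z\times W$. In that case the closure operations only change the sign of the infinite value assigned where both $z\notin Z$ and $w\notin W$.

**COROLLARY.** *If (I) is strongly consistent and $X$ and $Y$ are bounded, then all the conclusions of Theorem 3 hold.*

*Proof.* For $\xi\in P$, Lemma 2 shows that $T(\xi,\cdot)$ has a continuous affine minorant on $Q$. The set $\{\eta\in Q\mid B_2\eta=0\}=\{(y,A_2y)\mid y\in Y\}$ is bounded, so $r(\xi)>-\infty$. Hence $\operatorname{dom}p=B_1P$. By symmetry $\operatorname{dom}q=B_2Q$, and (I) is securely consistent. ∎

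When the constraint spaces are finite-dimensional, secure consistency can be recognized from the dual solutions. Let $\Sigma$ be the set of pairs that are optimal for at least one closed dual objective.

**THEOREM 4.** *Assume that $F_1$ and $F_2$ are finite-dimensional, and that (I) is strongly consistent with finite lower and upper values. Then (I) is securely consistent if and only if the set*

$$\{(z|_{N_1},\,w|_{N_2})\mid(z,w)\in\Sigma\}$$

*is nonempty and bounded.*

*Proof.* Suppose (I) is securely consistent. Then $\Sigma\ne\emptyset$ by Theorem 3. For $(z,w)\in\Sigma$, Theorem 2 gives

$$\langle a,z\rangle\le q(0)-p(a),\qquad-\langle b,w\rangle\le q(b)-p(0)\qquad\text{for all }a,b.$$

By Lemma 5, these inequalities bound $z|_{N_1}$ and $w|_{N_2}$ uniformly.

Conversely, suppose the set is nonempty and bounded, and take $(z_0,w_0)\in\Sigma$ with value $\alpha$. The convex function $q_0=q|_{N_2}$ is finite at $0$ and has an affine minorant by Theorem 2, so it is proper. Its conjugate satisfies $q_0^*(-w|_{N_2})=-\psi(w)$.

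By Theorem 2, $(z_0,w)\in\Sigma$ whenever $\psi(w)\ge\alpha$. Hence the level set $\{q_0^*\le-\alpha\}$ is nonempty and bounded. A closed proper convex function on a finite-dimensional space with such a level set has $0$ in the interior of the domain of its conjugate [9, Corollaries 8.7.1 and 14.2.2]. The domains of $q_0^{**}=\operatorname{cl}q_0$ and $q_0$ have the same interior [9, Corollary 7.4.1]. Thus $\operatorname{cone}(\operatorname{dom}q)=N_2$. The condition on $p$ follows by symmetry. ∎

## 7. Examples

In each example $F_1=R$ and $F_2=\{0\}$, with $L(0,0)=0$ and $L(u,0)=+\infty$ for $u\ne0$. So $L$ imposes the constraint $A_1x=0$. A dual objective is a convex function of $z$ alone, and its optimal solutions are its minimizers with finite value.

We give $K$ on $C_K\times D_K$. It is extended by $-\infty$ for $x\notin C_K$, and by $+\infty$ for $x\in C_K$, $y\notin D_K$.

**EXAMPLE 1.** *Strong consistency does not imply dual attainment.* Let $K(x,y)=xy+e^y$ on $R\times R$, and let $A_1x=x$. Problem (I) is strongly consistent and has optimal value $\inf_ye^y=0$. The lower and upper values of $x(y-z)+e^y$ are both $e^z$. So $e^z$ is the only dual objective, and it has no minimizer. Here $p(a)=\inf_y(e^y-ay)$ has domain $[0,\infty)$, whereas $N_1=R$.

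**EXAMPLE 2.** *The word "closed" cannot be dropped from Theorem 3(b).* Let

$$K(x,y)=\frac{1+x}{y}\quad\text{on }[-1,\infty)\times(0,\infty),\qquad A_1x=x.$$

The function $\underline K$ differs from $K$ only at $(-1,0)$, where it is $0$. The function $\overline K$ equals $K$ for $y>0$ and $+\infty$ for $y\le0$. Each is the corresponding closure of the other, so $K$ is closed, with the stated domain.

We have $p(a)=0$ for $a\le1$, and $q(0)=0$. Thus (I) is securely consistent. It has no optimal solution, since it asks for the minimum of $1/y$ over $y>0$. From

$$K(x,y)-xz=(1+x)(1/y-z)+z$$

we find that $J_-(z)=z$ for $z\ge0$ and $J_+(z)=z$ for $z>0$, both being $+\infty$ elsewhere.

Hence $Z=(0,\infty)$. For every choice of conjugates, (II) asks for the minimum of $z$ over $z>0$, and has no solution. The only closed dual objective is $J_-$, which is minimized at $z=0$.

**EXAMPLE 3.** *Under strong consistency alone, the dual values need not fill the primal interval.* Let $A_1x=x_1$ and

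$$K(x,y)=\min\{1,\sqrt{x_2x_3}\}-yx_3+yx_1\quad\text{on }(R\times[0,\infty)^2)\times R.$$

Problem (I) is strongly consistent. The infimum over $y$ is finite only when $x_3=x_1$. Hence $p(a)=1$ for $a<0$, $p(0)=0$, and $p(a)=-\infty$ for $a>0$.

With $x_1=0$, the supremum of $K$ over $x$ is $1$ for $y\ge0$ and $+\infty$ for $y<0$. So the lower and upper values of (I) are $0$ and $1$. Since $(\operatorname{cl}p)(0)=q(0)=1$, the inequalities (4) show that every dual objective has optimal value $1$.

Now replace the term $yx_1$ by $-x_1^2/2$. The objective on $X\times Y$ is unchanged, but $p(a)=-a^2/2$, so the problem becomes securely consistent. In this case $J_-(z)=z^2/2$ and $J_+(z)=1+z^2/2$. Every number in $[0,1]$ is an attained dual value, as Theorem 3 asserts.
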